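# FORMING THE J-ORTHOGONAL FACTOR EXPLICITLY IN THE EQUALITY CONSTRAINED INDEFINITE LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The generalized hyperbolic QR method for the equality constrained indefinite least squares problem applies its $J$-orthogonal factor $H$ in factored form. Bojanczyk, Higham, and Patel observed that it can fail when $H$ is formed explicitly. We determine how much accuracy is lost and show how to avoid the loss. Our upper bounds are for problems with a unique nonzero solution, and hold to first order in the unit roundoff $u$ and up to polynomial factors in the dimensions. With an explicit $H$ the relative error is at most of order $u\kappa^{3/2}$, where $\kappa$ is the condition number. On some problems no algorithm can do better if it sees only the right-hand side and the factors, with $H$ correctly rounded. If $H$ is formed by rows, the error is at most of order $u\rho\kappa$, where the growth factor $\rho$ measures how far additional constraints worsen the conditioning. A suitable choice of the orthogonal factor gives $\rho=1$ and a forward stable method, and a random choice bounds $\rho$ polynomially with high probability. Forming $H$ by columns can be unstable even when $\rho=1$.

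*AMS subject classification:* 65F20, 65G50.

*Key words:* equality constrained indefinite least squares problem, $J$-orthogonal matrix, generalized hyperbolic QR factorization, growth factor, rounding error analysis, forward stability, pivoting, randomization.

## 1 Introduction.

The equality constrained indefinite least squares problem is

$$\text{ILSE}:\qquad \min_x\,(b-Ax)^TJ(b-Ax)\quad\text{subject to } Bx=d, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$, $m=p+q$ and $J=\operatorname{diag}(I_p,-I_q)$. We allow $s=0$. Throughout, $k=n-s\ge1$, $B$ has rank $s$, and $A^TJA$ is positive definite on $\operatorname{null}(B)$. Then $k\le p$ and the solution $x$ is unique. We also assume $x\ne0$. Unsubscripted norms are 2-norms.

Bojanczyk, Higham, and Patel [3] solve (1.1) with the generalized hyperbolic QR (GHQR) factorization. After a reordering that makes the second triangular factor upper triangular, it reads

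$$BQ=[\,K\ \ 0\,],\qquad Q=[\,Q_1\ \ Q_2\,],\qquad C=AQ_2,\qquad HC=\begin{bmatrix}R\\0\end{bmatrix}. \tag{1.2}$$

Here $Q$ is orthogonal, $H^TJH=J$, $K$ is nonsingular and lower triangular, and $R\in\mathbb R^{k\times k}$ is upper triangular with positive diagonal. If $H_1$ denotes the first $k$ rows of $H$, the solution is given by

$$Kw=d,\qquad g=b-AQ_1w,\qquad Ry=H_1g,\qquad x=Q_1w+Q_2y. \tag{1.3}$$

We measure accuracy against the condition number

$$\kappa=\lim_{\epsilon\to0}\ \sup\frac{\|\Delta x\|}{\epsilon\|x\|}, \tag{1.4}$$

where the supremum is over relative perturbations of $A$, $B$, $b$ and $d$ of size at most $\epsilon$ in the Frobenius norm. The Kronecker product bound in [3, (2.9)] gives $\kappa$ to within a factor 4. Scaling $b$ and $d$ shows that $\kappa\ge1$. A method is forward stable if its relative error is at most of order $u\kappa$.

The last experiment in [3] forms $H$ explicitly instead of applying it as a product of elementary transformations. Four test problems are unaffected, but on the remaining one the error rises from $1.4\times10^{-3}$ to $2.4$. An orthogonal factor can be formed explicitly without harm, and an explicit factor is convenient when there are many right-hand sides. We therefore ask: *how much accuracy does an explicit $J$-orthogonal factor cost, and is the cost avoidable?*

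The answer is as follows. Upper bounds are to first order in $u$ and omit polynomial factors in $m$ and $n$.

1. The error is at most $u\|H_1\|\kappa$, and hence at most $u\kappa^{3/2}$ (Theorem 3.1).
2. For a general GHQR factorization this loss cannot be repaired from the factors, because rounding $H$ destroys the necessary information (Theorem 5.1).
3. If $H_1$ is formed by rows, the error is at most $u\rho\kappa$, for a growth factor $\rho$ that depends on the basis $Q_2$ (Theorem 3.1). A suitable basis gives $\rho=1$. Column pivoting gives $\rho\le2^{k-1}$, and a random basis gives $\rho\le4k^2/\delta$ with probability at least $1-\delta$ (Theorem 4.1).
4. If $H_1$ is formed by columns, the full loss can occur even when $\rho=1$ (Theorem 5.2).

Thus the instability has two separate causes, and both can be removed.

The closest error analyses are those of the factored form in [3] and [4]. They prove forward stability on the assumption that a certain perturbation bound is attainable, and Grcar [8] showed that this assumption can fail. Our bounds are in terms of $\kappa$ itself and need no such assumption. Backward stable methods of other kinds are given in [6] and [14] for $s=0$, and in [10] for (1.1). The importance of how each individual hyperbolic transformation is applied is well known [2], [12], [13], and Stewart and Stewart [12] show that triangularization by hyperbolic Householder transformations requires pivoting. Rozložník, Okulicka-Dłużewska, and Smoktunowicz [11] bound the loss of $J$-orthogonality in explicitly computed bases. We know of no earlier analysis of the effect of an explicit $H$ on the solution of (1.1).

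In Section 2 we introduce the growth factor and derive the lower bounds on $\kappa$ that we need. Section 3 states the explicit method and gives its error analysis. Section 4 shows how to control the growth factor, and Section 5 contains the examples of instability.

## 2 Perturbation theory.

Let $M=C^TJC=R^TR$ and $r=b-Ax=g-Cy$. Since $H^{-1}=JH^TJ$, we have $C=JH_1^TR$, and so

$$H_1=R^{-T}C^TJ,\qquad X:=R^{-1}H_1=M^{-1}C^TJ,\qquad y=Xg. \tag{2.1}$$

Thus $Q_2$ determines $R$ and $H_1$. We are free to replace $Q_2$ by $Q_2V$ for any orthogonal $V$, and this does not change $\|X\|$, $\|R^{-1}\|$ or $\|H_1\|$. From $H_1JH_1^T=I$ it follows that $H_1H_1^T-I$ is positive semidefinite. Hence, for all $z$,

$$\|R^{-1}\|\le\|X\|,\qquad \|Rz\|\le\|Cz\|,\qquad \|H_1\|^2=\|CX\|. \tag{2.2}$$

### 2.1 The growth factor.

Let $t_i$ be the $i$th column of $R^{-1}$, let $h_i^T$ be the $i$th row of $H_1$, and put $\Pi_j=\operatorname{diag}(I_j,0)\in\mathbb R^{k\times k}$. Define

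$$X_j=R^{-1}\Pi_jH_1=\sum_{i=1}^jt_ih_i^T,\qquad \rho=\max_{1\le j\le k}\frac{\|X_j\|}{\|X\|}\ge1 .$$

Because $R$ is triangular, $X_jg$ is the reduced solution of (1.1) under the additional constraints $y_{j+1}=\dots=y_k=0$. So $\rho$ measures how much more sensitive to $g$ the solution becomes when these constraints are imposed. Taking differences gives

$$\|t_i\|\,\|h_i\|\le2\rho\|X\|. \tag{2.3}$$

A relative perturbation of size $\epsilon$ in $g$ can change $y$ by $\epsilon\|X\|\|g\|$. The next result shows that the same relative perturbation in the rows of $H_1$ is worse by the factor $\rho$, and it finds the range of $\rho$.

THEOREM 2.1.

(a) *For all $g\neq0$ and $\epsilon>0$,*

$$\rho\le\max\left\{\frac{\|R^{-1}\Delta H\,g\|}{\epsilon\|X\|\|g\|}:\ \|e_i^T\Delta H\|\le\epsilon\|h_i\|,\ i=1\colon k\right\}\le2k\rho .$$

(b) *Let $k\ge2$ and $\beta=\|R^{-1}\|\|H_1\|/\|X\|$. As $Q_2$ ranges over the orthonormal bases of $\operatorname{null}(B)$,*

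$$\min\rho=1,\qquad \frac\beta2\le\max\rho\le\frac{1+\beta}2\le\|H_1\|. \tag{2.4}$$

PROOF. (a) The upper bound follows from (2.3). For the lower bound let $j$ attain the maximum that defines $\rho$. Take $\Delta H=\epsilon\Pi_jH_1Y$, where the orthogonal matrix $Y$ maps $g$ to a multiple of a dominant right singular vector of $X_j$.

(b) If the columns of $V$ are eigenvectors of $M$, the new $R$ is diagonal. Then $X_j=\Pi_jX$ and $\rho=1$. In general $2\Pi_j-I$ is orthogonal, so $\|2X_j-X\|\le\|R^{-1}\|\|H_1\|$. Together with $1\le\beta\le\|H_1\|$, this gives the upper bounds.

For the lower bound we use the extremal case of Buzano's inequality [5]. Given an orthogonal $Y$, an RQ factorization supplies an orthogonal $V$ for which $YRV$ is upper triangular with positive diagonal. The factors for the basis $Q_2V$ are $YRV$ and $YH_1$. Hence for any orthogonal projector $\Pi$ of rank $k-1$ there is a basis in which $\|X_{k-1}\|=\|R^{-1}\Pi H_1\|$.

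Choose unit vectors $v,f,a,a'$ with $R^{-T}v=\|R^{-1}\|a$, $H_1f=\|H_1\|a'$ and $a^Ta'\ge0$. Let $\Pi$ fix $a+a'$ and annihilate $a-a'$. Then

$$v^TR^{-1}\Pi H_1f=\tfrac12(1+a^Ta')\,\|R^{-1}\|\|H_1\|\ge\tfrac12\beta\|X\|.\qquad\square$$

When $q=0$ we have $\|H_1\|=1$, so $\rho=1$ in every basis: constraints never increase the sensitivity of a standard least squares problem to its right-hand side. In the indefinite case a single extra constraint can increase it by the factor $\beta/2$.

### 2.2 Lower bounds for the condition number.

Perturb $A$ and $b$ only, so that $\Delta C=\Delta AQ_2$ and $\Delta g=\Delta b-\Delta AQ_1w$. As in [4], differentiating the normal equations gives, to first order,

$$(Mz)^T\Delta y=(Cz)^TJ\Delta g+\langle J\Gamma(z),\Delta C\rangle,\qquad \Gamma(z)=rz^T-Czy^T, \tag{2.5}$$

for every $z$, where $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$. The two terms of $\Gamma(z)$ can cancel [8], so we do not bound them separately. Instead we work with

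$$\chi=\max_{z\ne0}\frac{\|\Gamma(z)\|_F}{\|Mz\|}.$$

LEMMA 2.2. *The following inequalities hold:*

$$\|C\|_F\,\chi\le\kappa\|x\|,\qquad \|X\|\|g\|\le2\kappa\|x\|,\qquad \|X\|\|Cy\|\le3\kappa\|x\|, \tag{2.6}$$

$$\|R^{-1}(:,1\colon j)\|_F\,\|y(j+1\colon k)\|\le\sqrt k\,\chi,\qquad 1\le j<k, \tag{2.7}$$

$$\|H_1\|^2\le5k\kappa . \tag{2.8}$$

PROOF. In (2.5) take in turn a perturbation $\Delta A=\Delta CQ_2^T$, a perturbation of $b$ alone, and a perturbation $\Delta A=f(Q_1w)^T$. These give

$$\|A\|_F\,\chi\le\kappa\|x\|,\qquad \|X\|\|b\|\le\kappa\|x\|,\qquad \|X\|\|A\|_F\|w\|\le\kappa\|x\|, \tag{2.9}$$

and the first two inequalities in (2.6) follow. Next, with $a=Cz$,

$$\Gamma(z)C^T=ga^T-\big((Cy)a^T+a(Cy)^T\big).$$

The symmetric matrix in parentheses has norm at least $\|Cy\|\|a\|$. Choosing $z$ with $\|Cz\|=\|X\|\|Mz\|$, we obtain $\|X\|\|Cy\|\le\|C\|\chi+\|X\|\|g\|$. This proves (2.6).

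Suppose $y\neq0$ and let $\Pi=I-yy^T/\|y\|^2$. Let $z_1,\dots,z_k$ be orthonormal eigenvectors of $M$, with eigenvalues $\sigma_i^2$. Multiplying $\Gamma(z_i)$ on the right by $I-z_iz_i^T$ shows that

$$\|Cz_i\|\,\|y\|\,\|\Pi z_i\|\le\chi\sigma_i^2. \tag{2.10}$$

Since $\|Cz_i\|\ge\sigma_i$,

$$\|y\|^2\|\Pi R^{-1}\|_F^2=\|y\|^2\sum_i\frac{\|\Pi z_i\|^2}{\sigma_i^2}\le k\chi^2 .$$

For $i\le j$ the last $k-j$ entries of $t_i$ vanish, so

$$\|y\|\|\Pi t_i\|=\|t_i\|\operatorname{dist}(y,\operatorname{span}t_i)\ge\|t_i\|\|y(j+1\colon k)\|.$$

Summing squares gives (2.7), which is trivial if $y=0$.

Finally, $\|H_1\|_F^2=\sum_i\|Cz_i\|^2/\sigma_i^2$ and $\|y\|\|Cz_i\|\le\|Cy\|+\|C\|\|y\|\|\Pi z_i\|$. Using $\|Cz_i\|/\sigma_i^2\le\|X\|$ and (2.10), we find

$$\|H_1\|^2\|y\|\le k\big(\|X\|\|Cy\|+\|C\|\chi\big)\le4k\kappa\|x\|,$$

and the outer inequality also holds if $y=0$. By (2.2) and (2.9), $\|H_1\|^2\|w\|\le\kappa\|x\|$. Adding these bounds gives (2.8). $\square$

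## 3 The explicit GHQR method.

We compute the hyperbolic QR factorization of $C$ as in [4]. Call the last $q$ rows of a vector or matrix its negative block, denoted by the subscript "$-$". At step $j$, Householder transformations $U_j$ and $N_j$ act on rows $j\colon p$ and on the negative block. They reduce those parts of column $j$ to single entries $\alpha_1$ and $\alpha_2$, in rows $j$ and $p+1$. A hyperbolic rotation $G_j$ in these two rows then eliminates $\alpha_2$. Its parameters are

$$r_{jj}=\sqrt{(\alpha_1-\alpha_2)(\alpha_1+\alpha_2)},\qquad c_j=\alpha_1/r_{jj},\qquad s_j=\alpha_2/r_{jj},$$

and it is always applied in the mixed form of [2]:

$$\xi_1'=c_j\xi_1-s_j\xi_2,\qquad \xi_2'=\xi_2/c_j-(s_j/c_j)\,\xi_1' . \tag{3.1}$$

If $q=0$, then $N_j$ and $G_j$ are omitted. We have $H=G_kN_kU_k\cdots G_1N_1U_1$, and each factor is symmetric. There are two natural ways to form $H_1$.

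- *By columns:* apply $U_1,N_1,G_1,\dots,U_k,N_k,G_k$, in that order, to $e_1,\dots,e_m$, and keep the first $k$ rows.
- *By rows:* obtain $h_i=H^Te_i$, $i=1\colon k$, by applying the same factors in the reverse order to $e_i$.

The second is the analogue of the usual backward accumulation of an orthogonal factor, and it costs about $2mk^2$ flops.

ALGORITHM 3.1 (EXPLICIT GHQR METHOD). *Given the data of* (1.1), *this algorithm computes $x$ using an explicitly formed $H_1$.*

1. Compute a Householder QR factorization of $B^T$, giving $BQ=[\,K\ \ 0\,]$.
2. Choose an orthogonal $V$, replace $Q_2$ by $Q_2V$, and form $C=AQ_2$.
3. Compute $HC=[\,R^T\ \ 0\,]^T$, absorbing any column interchanges into $V$.
4. Form $H_1$, by rows or by columns.
5. Solve $Kw=d$ and compute $g=b-AQ_1w$.
6. Multiply out $f=H_1g$ and solve $Ry=f$.
7. Set $x=Q_1w+Q_2y$.

### 3.1 Error analysis.

We use the standard model of floating point arithmetic [9, Sec. 2.2]. We assume that multiplication by $V$ has the normwise error bounds of a sequence of Householder transformations. The symbol $\gamma$ denotes $u$ times a polynomial in $m$ and $n$, not necessarily the same at each occurrence. The constants in $\mathrm O(\cdot)$ terms may depend on the data. They are locally bounded in the data and do not depend on $V$.

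THEOREM 3.1. *For sufficiently small $u$, Algorithm* 3.1 *runs to completion, and the computed solution satisfies*

$$\frac{\|\widehat x-x\|}{\|x\|}\le
\begin{cases}\gamma\rho\kappa+\mathrm O(u^2)&\text{if $H_1$ is formed by rows},\\[2pt]
\gamma\|H_1\|\kappa+\mathrm O(u^2)&\text{if $H_1$ is formed by columns}.\end{cases}$$

*Here $\rho$ is the growth factor of the computed $C$, with its columns in the order of elimination. In both cases the error is at most $\gamma\kappa^{3/2}+\mathrm O(u^2)$.*

From now on $U_j$, $N_j$ and $G_j$ are the exact transformations determined by the computed quantities that they are meant to reduce. The computed $c_j$, $s_j$ and $r_{jj}$ have relative errors at most $\gamma$. Hence the computed result of (3.1) satisfies

$$\begin{bmatrix}\widehat\xi_1'\\ \widehat\xi_2'\end{bmatrix}
=\begin{bmatrix}c_j&-s_j\\-s_j&c_j\end{bmatrix}\begin{bmatrix}\xi_1+\delta_1\\ \xi_2\end{bmatrix}+\begin{bmatrix}0\\ \delta_2\end{bmatrix},
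\qquad |\delta_1|,|\delta_2|\le\gamma\big(|\widehat\xi_1'|+|\xi_2|\big). \tag{3.2}$$

The following lemma is the exchange argument of [4], in the form that we need. We partition vectors as $a=[a_1;a_2;a_-]$, with $a_1\in\mathbb R^k$.

LEMMA 3.2. *Let $S$ be $G_kN_k\cdots G_1N_1$ or its transpose. Let $\widehat a$ be the computed result of applying $S$ to $a$ in factored form, and let $\nu=\|[\widehat a_1;a_-]\|$. Then*

$$\widehat a+[0;0;\delta_-]=S\big(a+[\delta_1;0;0]\big),\qquad\|\delta_1\|,\|\delta_-\|\le\gamma\nu .$$

*Moreover, $\|[a_1;\widehat a_-]\|$ is within $\gamma\nu$ of $\nu$, and the negative block has norm at most $(1+\gamma)\nu$ at every stage.*

PROOF. Equation (3.2) can be rearranged as

$$\begin{bmatrix}\xi_1+\delta_1\\ \widehat\xi_2'-\delta_2\end{bmatrix}
=\begin{bmatrix}1/c_j&s_j/c_j\\-s_j/c_j&1/c_j\end{bmatrix}\begin{bmatrix}\widehat\xi_1'\\ \xi_2\end{bmatrix},$$

in which the matrix is orthogonal. Consider the vector in $\mathbb R^{k+q}$ whose last $q$ entries are the current negative block, and whose $j$th entry is $\widehat a(j)$ before $G_j$ is applied and $a(j)$ afterwards. Each factor of $S$ multiplies this vector by an orthogonal matrix, with normwise relative error at most $\gamma$. This gives the norm statements, and also

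$$[a_1+\delta_1;\ \widehat a_-+\delta_-]=\Omega\,[\widehat a_1;\ a_-],$$

where $\Omega$ is the product of the orthogonal matrices. Reversing the rearrangement for each exact rotation turns this into the stated relation. $\square$

PROOF OF THEOREM 3.1. *Reduction.* By the analysis in [3, Sec. 4.1], the computed $C$, $g$ and $w$ are the exact quantities in (1.2) and (1.3) for a problem whose data differ from the original data by relative amounts $\gamma$. The solution of that problem is within $\gamma\kappa\|x\|+\mathrm O(u^2)$ of $x$. Its values of $\kappa\|x\|$ and $\|H_1\|$ differ from the original ones by $\mathrm O(u)$. Step 7 adds an error $\gamma\|x\|+\mathrm O(u^2)$. We may therefore regard $C$ and $g$ as exact and bound $\|\widehat y-y\|$.

Let $H^{(j)}=G_jN_jU_j\cdots G_1N_1U_1$, with $H^{(0)}=I$, and put $\widetilde H=H^{(k)}$. For $l>j$, $U_l$ acts on different rows from $G_j$ and $N_j$. So $\widetilde H=SU$, with $S=G_kN_k\cdots G_1N_1$ and $U=U_k\cdots U_1$, and this regrouping does not change the arithmetic.

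*Completion.* In exact arithmetic $|c_j|\le\|C\|\|R^{-1}\|$. Suppose that the first $j-1$ computed rotations obey twice this bound. Then the matrix reached at step $j$ is within $\mathrm O(u)$ of an exact $J$-orthogonal transform of $C$. Hence $\alpha_1^2-\alpha_2^2$ is within $\mathrm O(u)$ of the $j$th Cholesky pivot of $M$. For small $u$ the $j$th rotation therefore exists and obeys twice the bound. In particular, every $H^{(j)}$ and its inverse are $\mathrm O(1)$.

*The factorization.* Apply Lemma 3.2 to the columns of the computed $UC$. Their negative blocks end as zero, so all the quantities entering the rotations and the $N_j$ are at most $2\|C\|_F$ in norm.

The errors made in applying $U$, and the errors $\delta_1$ in (3.2), can be thrown back onto the first $p$ rows of $C$ by an orthogonal transformation. Apart from those in the $r_{jj}$, all other errors occur in the negative block. Those introduced between $G_j$ and $N_{j+1}$ affect only columns $j+1\colon k$. Therefore

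$$\widetilde H\widetilde C=\begin{bmatrix}\widetilde R\\0\end{bmatrix},\qquad
\widetilde C=C+\sum_{j=0}^{k-1}(H^{(j)})^{-1}F_j,\qquad \|F_j\|_F\le\gamma\|C\|_F .$$

For $j\ge1$ the first $p$ rows and the first $j$ columns of $F_j$ vanish. The computed $R$ differs from $\widetilde R$ only by relative errors $\gamma$ on the diagonal. By (2.1), $\widetilde R=R+\mathrm O(u)$ and $\widetilde H_1=H_1+\mathrm O(u)$.

The vector $\widetilde y=\widetilde R^{-1}\widetilde H_1g$ solves the reduced problem with data $\widetilde C$ and $g$. Let $v$ be a unit vector and $\Gamma=\Gamma(M^{-1}v)$. By (2.5) and $J$-orthogonality,

$$v^T(\widetilde y-y)=\sum_{j=0}^{k-1}\langle JH^{(j)}\Gamma,F_j\rangle+\mathrm O(u^2). \tag{3.3}$$

The term $j=0$ is at most $\gamma\|C\|_F\chi$. For the other terms, note that $G_j$ preserves $\xi_1^2-\xi_2^2$ and that entry $j$ is not changed after step $j$. Thus for any vector $a$,

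$$\|(H^{(j)}a)_-\|^2\le\|a_-\|^2+\|(\widetilde H_1a)(1\colon j)\|^2 .$$

Since $H_1r=0$, we have $\widetilde H_1\Gamma=-R^{-T}vy^T+\mathrm O(u)$. Columns $j+1\colon k$ of the negative block of $H^{(j)}\Gamma$ therefore have Frobenius norm at most

$$\chi+\|R^{-1}(:,1\colon j)\|_F\|y(j+1\colon k)\|+\mathrm O(u)\le(1+\sqrt k)\chi+\mathrm O(u),$$

by (2.7). Now (3.3) and (2.6) give

$$\|\widetilde y-y\|\le\gamma\kappa\|x\|+\mathrm O(u^2). \tag{3.4}$$

*Back substitution.* We have $(\widetilde R+\Delta R)\widehat y=\widehat f$ with $|\Delta R|\le\gamma|\widetilde R|$ [9, Thm. 8.5]. Hence

$$\widehat y-\widetilde y=R^{-1}(\widehat f-\widetilde H_1g)-R^{-1}\Delta R\,y+\mathrm O(u^2). \tag{3.5}$$

Since $(|R||y|)_i\le|(Ry)_i|+2\|R\|\|y(i+1\colon k)\|$, inequalities (2.2), (2.7) and (2.6) give, to first order,

$$\|R^{-1}\Delta R\,y\|\le\gamma\sum_i\|t_i\|(|R||y|)_i\le\gamma\big(\|X\|\|Cy\|+\|C\|\chi\big)\le\gamma\kappa\|x\| .$$

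It remains to bound the first term in (3.5).

*Formation by rows.* Apply Lemma 3.2 to $S^Te_i$, and then apply $U^T$. The computed row satisfies

$$\widehat h_i=\widetilde H_1^T(e_i+\delta_i)+\delta_i',\qquad \|\delta_i\|,\|\delta_i'\|\le\gamma\|\widehat h_i\| .$$

The error in $\widehat h_i$ may be of order $u\|h_i\|\|H_1\|$. However, its large part is a combination of the rows of $\widetilde H_1$, and $H_1g=Ry$ has norm at most $\|Cy\|$. Including the error in the inner product with $g$, we obtain

$$|\widehat f_i-(\widetilde H_1g)_i|\le\gamma\|h_i\|\big(\|Cy\|+\|g\|\big)+\mathrm O(u^2).$$

By (2.3) and (2.6), to first order,

$$\|R^{-1}(\widehat f-\widetilde H_1g)\|\le\gamma\rho\|X\|\big(\|Cy\|+\|g\|\big)\le\gamma\rho\kappa\|x\| .$$

*Formation by columns.* Applying Lemma 3.2 to each column gives $\widehat H_1=\widetilde H_1(I+E)$, with $\|E\|\le\gamma\|H_1\|+\mathrm O(u^2)$. This contributes $\|XEg\|\le\gamma\|H_1\|\|X\|\|g\|$ to (3.5). The errors in the inner products contribute at most $\gamma\rho\|X\|\|g\|$, by (2.3). Since $\rho\le\|H_1\|$, the total is at most $\gamma\|H_1\|\kappa\|x\|$ to first order.

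Combining these bounds with (3.4) proves the two estimates. The last assertion follows from $\rho\le\|H_1\|$ and (2.8). $\square$

## 4 The choice of the orthogonal factor.

The growth factor can be controlled through $R$ alone. Partition $R$ so that $R_{11}$ is $j\times j$, and define

$$P_j=R^{-1}\Pi_jR=\begin{bmatrix}I_j&W_j\\0&0\end{bmatrix},\qquad W_j=R_{11}^{-1}R_{12},\qquad \tau=\max_{1\le j\le k}\|P_j\| .$$

We consider three choices of $V$.

- *Pivoting.* At step $j$, bring forward the remaining column for which $\|C(j\colon p,l)\|^2-\|C(p+1\colon m,l)\|^2$ is largest in the current matrix.
- *Random rotation.* Draw $V$ from the Haar distribution on the orthogonal group.
- *Two passes.* Factorize once, take for $V$ the right singular vectors of $R$, and factorize again.

The second choice is the device of the randomized URV factorization of Demmel, Dumitriu, and Holtz [7]. Ballard, Demmel, Dumitriu, and Rusciano [1] prove polynomial bounds on $\|W_j\|$ for it, the sharpest of which needs a gap in the singular values. The argument below needs no gap.

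THEOREM 4.1. *The growth factor satisfies $\rho\le\tau$. If $q\ge1$, then $\tau$ is the supremum of $\rho$ over all $C$ with the given triangular factor $R$. In exact arithmetic:*

(a) *pivoting gives $\tau\le2^{k-1}$;*

(b) *for each $0<\delta<1$, random rotation gives $\tau\le4k^2/\delta$ with probability at least $1-\delta$;*

(c) *two passes give $\tau=1$.*

PROOF. The inequality follows from $X_j=P_jX$. For the supremum, take a unit vector $v$ and $t>0$, and put $a=tMv$. Let the first $k$ rows of $C$ be the Cholesky factor of $M+aa^T$, let row $p+1$ be $a^T$, and let the other rows vanish. Then $C^TJC=M$ and $XX^T=M^{-1}+2t^2vv^T$. Hence $\rho\to\max_j\|P_jv\|$ as $t\to\infty$.

(a) The strategy is complete pivoting for the Cholesky factorization of $M$, so $|r_{il}|\le r_{ii}$. Back substitution gives the standard bound $\|W_j\|_F^2\le(k-j)(4^j-1)/3$ [9, Sec. 10.3]. Hence $\|P_j\|^2=1+\|W_j\|^2\le4^{k-1}$.

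(c) The second triangular factor is diagonal.

(b) Fix $j<k$ and write $V=[\,V_1\ \ V_2\,]$, where $V_1$ has $j$ columns. Then $W:=W_j=(V_1^TMV_1)^{-1}V_1^TMV_2$. We first show that its leading entry satisfies

$$\Pr\big(|W(1,1)|>t\big)\le\frac2{\pi t}. \tag{4.1}$$

Let $Z$ be the $2\times2$ Schur complement in $V^TMV$ on the indices $1$ and $j+1$, obtained by eliminating the indices $2\colon j$. Then $W(1,1)=z_{12}/z_{11}$. Rotate columns $1$ and $j+1$ of $V$ through an independent uniform angle. This preserves the distribution of $V$ and applies the same rotation to $Z$. If $\lambda_1\ge\lambda_2>0$ are the eigenvalues of $Z$, then after the rotation

$$|W(1,1)|=\frac{(\lambda_1-\lambda_2)|\sin\phi\cos\phi|}{\lambda_1\cos^2\phi+\lambda_2\sin^2\phi}\le|\tan\phi|,$$

where $\phi$ is uniform. This proves (4.1).

Replacing $V$ by $V\operatorname{diag}(Y_1,Y_2)$, with $Y_1$ and $Y_2$ orthogonal, replaces $W$ by $Y_1^TWY_2$. So $W(1,1)$ has the same distribution as $a^TWa'$, where $a$ and $a'$ are uniform unit vectors, independent of each other and of $W$.

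A fixed component of a uniform unit vector in $\mathbb R^l$ has modulus at least $1/(2\sqrt l)$ with probability at least $0.6$. For $l\ge3$ this holds because its density is at most $\sqrt{l/(2\pi)}$, and for $l\le2$ it is checked directly. Apply this fact first to $a'$ and then to $a$. Given $W$, with probability at least $0.36$,

$$|a^TWa'|\ge\frac{\|W\|}{4\sqrt{j(k-j)}}\ge\frac{\|W\|}{2k}.$$

By (4.1),

$$\Pr(\|W\|>t)\le\frac{4k}{0.36\,\pi t}\le\frac{4k}t .$$

A union bound over $j$ gives $\tau\le1+4k(k-1)/\delta\le4k^2/\delta$ with probability at least $1-\delta$. $\square$

COROLLARY 4.2. *Let $H_1$ be formed by rows in Algorithm* 3.1. *Up to terms $\mathrm O(u^2)$, the relative error is at most*

- *$2^k\gamma\kappa$ with pivoting;*
- *$\gamma\kappa/\delta$, with probability at least $1-\delta$, with random rotation;*
- *$\gamma\kappa$ with two passes, if the singular vectors are computed by a backward stable method.*

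*In particular, the two pass method is forward stable.*

PROOF. The quantity $\tau$ is a locally Lipschitz function of $M$. With pivoting, the completion step in the proof of Theorem 3.1 shows that the pivot criteria are evaluated with error $\mathrm O(u)$, so $|r_{il}|\le(1+\mathrm O(u))r_{ii}$. With random rotation, the computed $C$ is within $\mathrm O(u)$ of $C_0V$, where $C_0$ is independent of $V$. With two passes, the second $M$ is within $\mathrm O(u)$ of a diagonal matrix. In each case the bound of Theorem 4.1 holds up to $\mathrm O(u)$, and Theorem 3.1 applies. $\square$

Each choice costs $\mathrm O(mk^2)$ additional flops. Exponential growth under pivoting is possible, since $\tau$ is exponentially large for Kahan's matrices [9, Sec. 10.3] and $\rho$ can approach $\tau$.

## 5 Examples of instability.

We now show that the bounds of Theorem 3.1 are attained, so that neither the choice of $V$ nor the order of formation can be disregarded. The results of this section are not first order estimates. We assume binary arithmetic with rounding to nearest, $u\le2^{-24}$, and no overflow or underflow. We use the fact that a number rounds to the floating point number $\xi$ if it differs from $\xi$ by less than $u|\xi|/2$.

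Both examples have $s=0$, $Q=I$ and zero residual, so that

$$\kappa=\|X\|\big(\|A\|_F+\|b\|/\|x\|\big). \tag{5.1}$$

To obtain constrained examples, prepend $s$ zero columns to $A$ and take $B=[\,I_s\ \ 0\,]$ and $d=0$. This increases $\kappa$ by at most $\sqrt s$.

THEOREM 5.1. *Let $\eta\ge4$ be a power of $2$, and let $\Lambda\ge\eta^2$ satisfy $u\eta\Lambda\le1$. There are two problems with real data, $p=n=4$ and $q=1$, that have the following properties.*

(a) *They have the same $b$ and the same $R$, and their $J$-orthogonal factors round to the same floating point matrix.*

(b) *Both satisfy $\eta/\sqrt2\le\|H_1\|\le\eta$ and $\Lambda\le\kappa\le3\Lambda$.*

(c) *Every vector has relative error at least $u\eta\Lambda/70$ as a solution of at least one of them.*

PROOF. Let $v_1,\dots,v_4$ be an orthonormal basis of $\mathbb R^4$ with $v_1=\frac12[1,1,1,1]^T$. Put $c=(\eta+\eta^{-1})/2$ and $\sigma=(\eta-\eta^{-1})/2$, and define

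$$H=\begin{bmatrix}I+(c-1)v_1v_1^T&\sigma v_1\\ \sigma v_1^T&c\end{bmatrix},\qquad H'=\begin{bmatrix}\Theta&0\\0&1\end{bmatrix}H .$$

Here $\Theta$ is the rotation through $\theta=u\eta/32$ in the plane of $v_2$ and $v_3$ for which $\Theta v_3=v_3\cos\theta+v_2\sin\theta$. Both matrices are $J$-orthogonal.

Each entry of $H$ is an integer less than $3\eta^2\le1/u$ divided by a power of 2, so it is a floating point number. Since $\Theta v_1=v_1$, we have $H'-H=\operatorname{diag}(\Theta-I,0)$, whose entries are at most $\theta$ in modulus. The entries in the leading $4\times4$ block of $H$ are at least $(c-1)/4\ge9\eta/128$. Hence $H'$ rounds to $H$.

By an RQ factorization, choose an orthogonal $Z=[z_1,\dots,z_4]$ so that

$$R=[v_1,v_2,v_3,v_4]\operatorname{diag}(\eta^{-1},\Lambda^{-1},1,1)\,Z^T$$

is upper triangular with positive diagonal. Set

$$A=H^{-1}\begin{bmatrix}R\\0\end{bmatrix},\qquad A'=H'^{-1}\begin{bmatrix}R\\0\end{bmatrix},\qquad b=\begin{bmatrix}v_3\\0\end{bmatrix}.$$

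This proves (a). Since $Hb=[v_3;0]$ and $H'b=[\Theta v_3;0]$, both residuals vanish, and the solutions are

$$x=z_3,\qquad x'=z_3\cos\theta+\Lambda z_2\sin\theta .$$

As $\Lambda\theta\le1/32$, we have $\|x\|=1$ and $1\le\|x'\|\le1.001$. Also $\|x-x'\|\ge0.99\Lambda\theta$. For any vector, one of the two relative errors is at least $\|x-x'\|/(\|x\|+\|x'\|)$, which gives (c).

For both problems $H_1H_1^T=I+2\sigma^2v_1v_1^T$, so $\|H_1\|^2=(\eta^2+\eta^{-2})/2$. The coefficient matrix has singular values $\|H_1\|/\eta$, $\Lambda^{-1}$, $1$, $1$, and $X$ has singular values $\eta\|H_1\|$, $\Lambda$, $1$, $1$. Thus $\|X\|=\Lambda$ and $\sqrt2\le\|A\|_F\le2$, and (b) follows from (5.1). $\square$

An algorithm that receives only $b$, $R$ and the rounded $H$ cannot distinguish the two problems. On one of them its error is at least $u\|H_1\|\kappa/210$, which is of order $u\kappa^{3/2}$ when $\Lambda=\eta^2$. Neither extra precision in the solution phase nor restoring the $J$-orthogonality of $H$ can help. Any remedy must use more information or a different factorization, as in Section 4.

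For the second example we fix the details of the arithmetic. Each operation is rounded separately. A Householder transformation for a vector $a$ is computed by the usual formulas

$$\beta=-\operatorname{sign}(a_1)\sqrt{a^Ta},\qquad v=\big[1;\ a(2\colon\mathrm{end})/(a_1-\beta)\big],\qquad \nu=(\beta-a_1)/\beta,$$

with $\operatorname{sign}(0)=1$, and is applied as $\xi\leftarrow\xi-(\nu(v^T\xi))v$. It is skipped when there is nothing to eliminate.

THEOREM 5.2. *Let $\eta\ge4$ be a power of $2$ with $u\eta^3\le1$. Put $\alpha=1+\eta^{-2}$ and $\epsilon=u\eta/4$, and consider the floating point data*

$$A=\begin{bmatrix}\alpha&0\\0&\alpha\\1&-\epsilon\\ \epsilon&1\end{bmatrix},\qquad b=Ae_1,\qquad p=q=2 .$$

*Then $R$ is a multiple of $I$, $\rho=1$, $0.96\eta\le\|H_1\|\le1.04\eta$ and $\kappa=(1+\sqrt2)\|H_1\|^2$. If Algorithm* 3.1 *is run with $V=I$ and $H_1$ is formed by columns, then*

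$$\frac{\|\widehat x-x\|}{\|x\|}\ge\frac{u\eta^3}9\ge\frac{u\|H_1\|\kappa}{25}.$$

PROOF. We have $x=e_1$, $M=(\alpha^2-1-\epsilon^2)I$ and $A^TA=(\alpha^2+1+\epsilon^2)I$. Hence

$$\|H_1\|^2=\frac{\alpha^2+1+\epsilon^2}{\alpha^2-1-\epsilon^2},$$

and the first assertions follow using (5.1). Note that $\epsilon$ is a power of 2 with $\epsilon^2\le u/64$. Write $\approx$ for equality up to a relative error of $20u$, and let $\varrho=\sqrt{\alpha^2-1}$.

In the factorization $U_1$ and $U_2$ are skipped. The computed $N_1$ has $v=[1;\epsilon/2]$ and $\nu=2$. It maps the negative blocks of the two columns to $[-1;0]$ and $[0;1]$. The computed $N_2$ then has $v=[1;1]$ and $\nu=1$. Both rotations are determined by the pair $(\alpha,-1)$. So $c_j\approx\alpha/\varrho$, which lies between $0.69\eta$ and $0.76\eta$, while $s_j\approx-1/\varrho$ and $\widehat R\approx\varrho I$.

Now follow the columns $e_l$, $l=1,3,4$, of the identity. Their second entries are zero until $G_2$ is applied. If the negative block just before $N_2$ is $[\xi_1;\xi_2]$, then

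$$\widehat H(2,l)\approx\varrho^{-1}\,fl\big(\xi_1-fl(\xi_1+\xi_2)\big).$$

- For $l=1$ we have $\xi_2=0$, so $\widehat H(2,1)=0$.
- For $l=3$ we have $\xi_1\approx-\alpha/\varrho$ and $\xi_2=-\epsilon$. Since $\epsilon<u|\xi_1|/2$, the sum rounds to $\xi_1$, and $\widehat H(2,3)=0$.
- For $l=4$ we have $\xi_1\approx-\epsilon\alpha/\varrho$, so $|\xi_1|\le1/16$, and $\xi_2=1$. Thus $\widehat H(2,4)\approx-1/\varrho$.

As $b=[\alpha,0,1,\epsilon]^T$, we obtain $\widehat f_2\approx-\epsilon/\varrho$ and $\widehat x_2\approx-\epsilon/\varrho^2$. Finally $x_2=0$ and $\varrho^2\le2.07\eta^{-2}$, which gives the result. $\square$

In IEEE double precision with $\eta=2^{17}$, the error in Theorem 5.2 is at least $1/36$, although $u\kappa<5\times10^{-6}$. If the second row of $H_1$ is formed by rows instead, it is computed as $[0,\widehat c_2,\zeta\epsilon,-\zeta]$ with $\zeta\approx1/\varrho$, and $\widehat x_2=0$ exactly.

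We close with the limits of these results. The upper bounds are first order forward error bounds, and we do not claim that Algorithm 3.1 is backward stable. We have not run numerical experiments, and the information given in [3] does not determine which of the two causes was responsible for the failure observed there.
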